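# A wavelet-Fisz characterisation of mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The wavelet-Fisz spectrum estimator thresholds the ratio of a wavelet coefficient to the coefficient computed with the modulus of the same wavelet. We ask which property of a stationary time series the population values of these ratios measure, and show that it is the dependence between past and future. Take a compactly supported, Hölder-1/2 wavelet with $r$ vanishing moments, and any non-zero spectral measure. The non-decimated ratios satisfy a vanishing Carleson condition if and only if the series is completely regular and its spectral zeros have order less than $r$. They are $p$-summable, $1<p<\infty$, if and only if, in addition, the canonical correlations of past and future are. For Gaussian series this gives criteria for strong mixing and absolute regularity which, unlike the classical ones, do not require the zeros to be located and divided out.

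We also show that the ratios and the mixing coefficients have the same exponent of polynomial decay, provided the mixing exponent is less than $r$ minus the largest order of a zero. Under this proviso, for strongly mixing Gaussian series and a smooth taper, the exponent determines the almost sure upper growth rate of the finest scale that survives slightly enlarged wavelet-Fisz thresholds.

Key words: wavelet-Fisz, spectral measure, complete regularity, absolute regularity, canonical correlations, vanishing moments.

## 1 Introduction

The noise in the periodogram is proportional to the level of the spectrum. Fryzlewicz et al. (2008) therefore compare each empirical wavelet coefficient with an average of the periodogram weighted by the "mod-wavelet" $|\psi|$. In effect, their estimator keeps a coefficient when the ratio $\int\psi_{j,k}I_N/\int|\psi_{j,k}|I_N$ is large in absolute value. It departs from earlier Haar-Fisz methods in allowing wavelets with several vanishing moments.

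The denominator was introduced to stabilise the variance. If the spectral density is bounded above and away from zero, as those authors assume, the ratios are just ordinary wavelet coefficients up to bounded factors. However, the ratios make sense for every spectral measure. It is natural to ask what it means for the time series that they are small at fine scales.

We show that it means the series is mixing. By the theorem of Helson and Sarason (1967), the spectrum of a completely regular series is a squared polynomial modulus times a factor whose logarithm oscillates little. The mod-wavelet normalisation measures relative oscillation, and the vanishing moments remove the polynomial. The main work is to prove that nothing else is removed. Smallness of the ratios must by itself exclude singular components, gaps and zeros of infinite or fractional order, and it must produce the polynomial.

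The closest earlier results are of first order. Fefferman et al. (1991) characterised $A_\infty$ weights among doubling weights by a Carleson condition on normalised convolutions. Korey (1998) treated the vanishing case, and Bortz et al. (2021) made it quantitative. Treil and Volberg (1999) characterised complete regularity by a vanishing Carleson condition on the normalised gradient of the harmonic extension of the density $f$, assuming $1/f$ integrable. In general, their criterion applies after the polynomial has been factored out. A first-order square-summability criterion is known for Weil–Petersson homeomorphisms (Wu et al., 2020).

The vanishing and summability conditions in these works all fail for the spectrum of the 1-dependent series $\varepsilon_t-\varepsilon_{t-1}$. Our criteria apply directly to the spectral measure, allow such zeros, and assume neither doubling nor absolute continuity.

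Section 2 gives the set-up, the classical theorems we use and a motivating example. Section 3 states the characterisation. Section 4 passes from the population ratios to those of the periodogram. Proofs are collected in the Appendix.

## 2 Set-up and motivation

### 2.1 Problem set-up

Let $\{X_t\}_{t\in\mathbb Z}$ be a real, centred, second-order stationary series. We regard its spectral measure $F\neq0$ as a $2\pi$-periodic measure on the line. Norms $\|\cdot\|_p$ of periodic functions are taken over one period.

**Assumption 2.1** *The real function $\psi$ is supported in $[-1,1]$, is Hölder continuous of order $1/2$, and has exactly $r\ge1$ vanishing moments: $\int y^l\psi(y)\,dy=0$ for $0\le l<r$, and $\int y^r\psi(y)\,dy\ne0$.*

Any compact support can be brought into $[-1,1]$ by relabelling the scales, so all Daubechies wavelets other than Haar are covered. Orthogonality is not needed.

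For $j\ge0$ and a test function $\theta$, put

$$F_j[\theta](x)=2^j\int\theta\{2^j(y-x)\}\,F(dy),\qquad R_j(x)=\frac{F_j[\psi](x)}{F_j[|\psi|](x)},\tag{1}$$

with $0/0=0$. Thus $|R_j|\le1$. We call the $R_j$ the *wavelet-Fisz ratios* of $F$. All locations $x$ are used, which corresponds to the non-decimated transform.

Let $\rho(n)$ be the supremum of the correlations between the closed linear spans of $\{X_t:t\le0\}$ and $\{X_t:t\ge n\}$. The series is *completely regular* if $\rho(n)\to0$. In that case, the product of the orthogonal projections onto the spans of $\{X_t:t\le0\}$ and $\{X_t:t\ge1\}$ is compact. Its singular values $\sigma_1\ge\sigma_2\ge\dots$ are the *canonical correlations* of past and future (Jewell and Bloomfield, 1983).

### 2.2 Spectral descriptions of mixing: existing approaches

Write $g_B$ for the mean of $g$ over an interval $B$. A function $u$ belongs to VMO if $|u-u_B|_B\to0$ uniformly as $|B|\to0$. For $1<p<\infty$, a function $u\in L_p$ belongs to the Besov space $B^{1/p}_{p,p}\subset\mathrm{VMO}$ if

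$$\sum_{j\ge0}2^j\,\Omega_p(u,2^{-j})^p<\infty,\qquad \Omega_p(u,t)=\sup_{|y|\le t}\|u(\cdot+y)-u\|_p .$$

For non-integer $s>0$, $C^s$ denotes the Hölder class. The classical theory rests on the factorisation

$$F(dx)=|P(e^{ix})|^2e^{u(x)}\,dx,\tag{2}$$

where $P$ is a polynomial with all its roots on the unit circle and $u\in\mathrm{VMO}$ is real. We use the following results.

- **(F1)** The series is completely regular if and only if (2) holds (Helson and Sarason, 1967; Sarason, 1972; for this form see Treil and Volberg, 1999, Theorem 1.1).
- **(F2)** Under (2), for $1<p<\infty$, we have $\sum\sigma_i^p<\infty$ if and only if $u\in B^{1/p}_{p,p}$ (Peller and Khrushchev, 1982; Peller, 2003, Chapter 8).
- **(F3)** For non-integer $s>0$, we have $\rho(n)=O(n^{-s})$ if and only if (2) holds with $u\in C^s$ (Ibragimov and Rozanov, 1978, Chapter V).
- **(F4)** A Gaussian series is strongly mixing if and only if it is completely regular. It is absolutely regular ($\beta$-mixing) if and only if (2) holds with $u\in B^{1/2}_{2,2}$. These theorems are due to Kolmogorov and Rozanov, and to Ibragimov and Solev; see Bradley (2005, Theorem 7.1).

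Under (2), let $\nu$ be the largest order of a zero of $|P(e^{ix})|^2$, that is, twice the largest multiplicity of a root of $P$. Set $\nu=0$ if $P$ is constant. Since $e^{\pm u}\in L_q$ for every finite $q$, the number $\nu$ is determined by $F$.

A Fisz-type ratio already occurs in this theory. Ibragimov showed that, for a completely regular series and after division by $|P|^2$, the difference of the masses of two adjacent short intervals of equal length is uniformly small relative to their sum (Ibragimov and Rozanov, 1978, Chapter V). This is the Haar version of (1).

Uniform smallness is not sufficient for mixing. There are singular measures with the same property (Carleson, 1967), and for these $\|R_j\|_\infty\to0$. A criterion must therefore aggregate the ratios over scales.

### 2.3 Motivation for the wavelet-Fisz criterion

Consider the densities $|1-e^{ix}|^a$, $a>-1$. By (F1), they are completely regular exactly when $a\in\{0,2,4,\dots\}$. The plain coefficients $F_j[\psi]$ tend uniformly to zero for every $a>0$. Those of the log-spectrum do so for no $a\ne0$. In contrast,

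$$R_j(2^{-j}x)\to\frac{\int\psi(y)\,|x+y|^a\,dy}{\int|\psi(y)|\,|x+y|^a\,dy}.$$

By homogeneity and Lemma A.1 below, this limit vanishes identically if and only if $|y|^a$ is a polynomial of degree less than $r$. So, among exponents below $r$, the ratios pick out precisely the mixing ones.

## 3 Wavelet-Fisz characterisation of mixing

### 3.1 Two ways of aggregating the ratios

The first is a *vanishing Carleson condition*. With $Q$ ranging over intervals, it reads

$$\lim_{n\to\infty}\ \sup_{|Q|=2^{-n}}\ \frac1{|Q|}\sum_{j\ge n}\int_QR_j^2(x)\,dx=0.\tag{C}$$

The second is the non-decimated form of $p$-summability, scale $j$ being given the weight of $2^j$ coefficients:

$$\sum_{j\ge0}2^j\|R_j\|_p^p<\infty.\tag{S$_p$}$$

### 3.2 Main results

**Theorem 3.1** *Suppose that Assumption 2.1 holds.*

*(i) Condition (C) holds if and only if the series is completely regular and $\nu<r$.*

*(ii) Let $1<p<\infty$. Condition (S$_p$) holds if and only if the series is completely regular, $\nu<r$ and $\sum\sigma_i^p<\infty$.*

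*(iii) Let $s>0$ be a non-integer. If $\|R_j\|_\infty=O(2^{-js})$, then $\rho(n)=O(n^{-s})$. The converse holds if $s<r-\nu$.*

**Corollary 3.1** *A non-degenerate stationary Gaussian series is strongly mixing if and only if (C) holds for some $\psi$ satisfying Assumption 2.1. It is absolutely regular if and only if $\sum_j2^j\|R_j\|_2^2<\infty$ for some such $\psi$. In either case, the condition then holds exactly for those $\psi$ with $r>\nu$.*

Thus three vanishing moments are needed to accommodate a simple moving-average unit root. The bound $r-\nu$ in (iii) cannot be increased. Indeed, if a smooth density $f$ has a zero of order $\nu<r$ at $x_0$ and $f^{(r)}(x_0)\ne0$, Taylor's formula gives $|R_j(x_0)|\asymp2^{-j(r-\nu)}$.

In view of (F1)–(F4), both statements follow from the next theorem, which is the one we prove.

**Theorem 3.2** *Suppose that Assumption 2.1 holds, and let $F$ be any non-zero, non-negative, locally finite, $2\pi$-periodic measure.*

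*(i) Condition (C) holds if and only if (2) holds with $\nu<r$.*

*(ii) For $1<p<\infty$, condition (S$_p$) holds if and only if (2) holds with $\nu<r$ and $u\in B^{1/p}_{p,p}$.*

*(iii) For non-integer $s>0$, the bound $\|R_j\|_\infty=O(2^{-js})$ implies (2) with $\nu<r$ and $u\in C^s$. The converse holds if $s<r-\nu$.*

The proof uses all locations $x$, and we make no claim for the decimated ratios.

## 4 Empirical ratios and the finest surviving scale

We now show that the $R_j$ are what the periodogram ratios estimate, even when the spectrum has zeros or is unbounded.

**Assumption 4.1** *The series is Gaussian and strongly mixing. The real taper $h\in C^\infty(\mathbb R)$ is supported in $[0,1]$ and is not identically zero.*

Let $I_N=|d_N|^2$, where

$$d_N(\omega)=\Big\{2\pi\sum_{t=1}^Nh^2(t/N)\Big\}^{-1/2}\sum_{t=1}^Nh(t/N)X_te^{-i\omega t}.$$

Let $\widehat R_j$ be the ratios (1) of the measure $I_N(\omega)\,d\omega$, and fix $0<\delta<1$.

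**Theorem 4.1** *Suppose that Assumptions 2.1 and 4.1 hold. There is a constant $C=C(F,\psi,h,\delta)$ such that, almost surely, for all large $N$ and all $j$ with $1\le2^j\le N^{1-\delta}$,*

$$\|\widehat R_j-R_j\|_\infty\le C\,(2^j\log N/N)^{1/2}.\tag{3}$$

The rule in Section 3 of Fryzlewicz et al. (2008) keeps a coefficient when $|\widehat R_j|>\tau_N(2^j/N)^{1/2}$, with $\tau_N$ of order $\sqrt{\log N}$. We enlarge $\tau_N$ slightly, requiring $\tau_N/\sqrt{\log N}\to\infty$ and $\tau_N=N^{o(1)}$. One choice is $\tau_N=\log N$.

Let $\widehat J_N$ be the largest $j$ with $2^j\le N^{1-\delta}$ at which some coefficient is kept, or zero if there is none. Define the mixing exponent $s_*=\sup\{s\ge0:\rho(n)=O(n^{-s})\}$.

**Corollary 4.1** *Suppose that Assumptions 2.1 and 4.1 hold and that $s_*<r-\nu$. Then, for such $\tau_N$, almost surely,*

$$\limsup_{N\to\infty}\frac{\widehat J_N}{\log_2N}=\min\Big\{1-\delta,\ \frac1{2s_*+1}\Big\}.\tag{4}$$

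The resolution selected by wavelet-Fisz thresholding is therefore governed by the mixing rate. Note that (4) concerns an upper limit; convergence is not asserted.

## A Proofs

Constants may depend on $F$, $\psi$, fixed test functions and a fixed base point $x_0$, but not on $j$, $x$ or $N$. We identify a function with the measure having it as density, and use the notation (1) for any measure. The interval $\lambda B$ has the same centre as $B$ and $\lambda$ times its length. The magnified measure $F^{x,j}$ is defined by $\int\theta\,dF^{x,j}=F_j[\theta](x)$.

If $v$ is in VMO on an interval, the John–Nirenberg inequality gives, for every finite $q>0$,

$$\big(e^{q|v-v_B|}\big)_B\to1\quad\text{uniformly as }|B|\to0.\tag{5}$$

### A.1 Auxiliary results

*Changing the test function.* The first lemma is a local reproducing formula, in the spirit of Rychkov (2001).

**Lemma A.1** *Let $\theta$ be smooth, supported in $[-A,A]$, and have at least $r$ vanishing moments. For every locally finite measure $G$,*

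$$\Big|\int\theta\,dG\Big|\le C\sum_{i\ge0}4^{-i}\int_{-A-2}^{A+2}|G_i[\psi](y)|\,dy.\tag{6}$$

*The constant depends only on $\psi$, $A$ and bounds for finitely many derivatives of $\theta$.*

**Proof.** Write $\psi=\Psi^{(r)}$ and $\theta=\Theta^{(r)}$, with $\Psi$ and $\Theta$ supported in $[-1,1]$ and $[-A,A]$. Since $\int y^r\psi\ne0$, we may normalise so that $\int\Psi=1$. Put $\Psi_i=2^i\Psi(2^i\cdot)$ and $\psi_i=2^i\psi(2^i\cdot)$, and define

$$E_0=\Theta,\qquad E_{i+1}=E_i-\Psi_i*E_i.$$

Each $E_i$ is supported in $[-A-2,A+2]$. With $K=1+\|\Psi\|_1$, we have

$$\|g-\Psi_i*g\|_\infty\le K\min(\|g\|_\infty,\,2^{-i}\|g'\|_\infty).$$

Convolution commutes with differentiation. Using the second bound in the last $n$ steps, and the first in the others, gives $\|E_i\|_\infty\le C_nK^i2^{-ni}$. For a large fixed $n$, this is at most $C2^{-i(r+2)}$.

Hence $\Theta=\sum_i\Psi_i*E_i$ and $\theta=\sum_i2^{ir}\psi_i*E_i$, both series converging uniformly. Finally, $\int\psi_i*E_i\,dG=\int E_i(y)\,G_i[\psi](y)\,dy$. □

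Apply (6) to $G=F^{x,j}$. On the range of integration, $G_i[|\psi|]\le C2^iG([-A-3,A+3])$. Therefore

$$|F_j[\theta](x)|\le C\,F^{x,j}([-A-3,A+3])\sum_{i\ge0}2^{-i}\int_{-A-2}^{A+2}|R_{j+i}(x+2^{-j}y)|\,dy.\tag{7}$$

For the rest of Section A.1 we assume (C). By the Cauchy–Schwarz inequality, the mean of $|R_j|$ over intervals of length $2^{-j}$ tends uniformly to zero. So, for each $A$, the sum in (7) tends to zero uniformly in $x$. Denote this sum for $A=2$ by $a_j(x)$.

*Polynomial limits.* Fix a smooth even probability density $\varphi$, supported in $[-1,1]$ and positive in its interior, and put $m_j=F_j[\varphi]$. Polynomial limits of magnified spectra go back to Ibragimov's necessary conditions, and were recently used for interlaced mixing by Zhao (2026, Theorem 20.3). There they are deduced from mixing; here we deduce them from the ratios.

**Lemma A.2** *Let $x_n$ be arbitrary and $j_n\to\infty$. Along a subsequence, $m_{j_n}(x_n)>0$ and $F^{x_n,j_n}/m_{j_n}(x_n)$ converges vaguely to a non-zero, non-negative polynomial of degree less than $r$.*

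**Proof.** The function $g_n(y)=m_{j_n}(x_n+2^{-j_n}y)$ is continuous, periodic and not identically zero. Let $y_n$ maximise $g_n(y)e^{-|y|}$, and let

$$G_n=F^{x_n+2^{-j_n}y_n,\;j_n}/g_n(y_n).$$

Then $\varphi*G_n(0)=1$ and

$$\varphi*G_n(z)\le e^{|y_n+z|-|y_n|}\le e^{|z|}.$$

Thus the $G_n$ are locally bounded, and a subsequence converges vaguely to some $G\ne0$. By (7), $G$ annihilates the $r$th derivative of every test function. It is therefore a polynomial of degree less than $r$.

If $y_n\to\pm\infty$ along a further subsequence, then $0\le\varphi*G(z)\le e^{\pm z}$ for all $z$. No non-zero polynomial satisfies this. We may thus assume that $y_n$ converges. Since $\varphi*G$ is everywhere positive, translating back and renormalising proves the lemma. □

Choose smooth functions $\Phi_0,\dots,\Phi_{r-1}$, supported in $[-1,1]$, with $\int y^n\Phi_l(y)\,dy=\mathbb I(l=n)$ for $0\le l,n<r$. Put $b_{l,j}=F_j[\Phi_l]$. Arguing by contradiction from Lemma A.2, we find that for large $j$, uniformly in $x$,

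$$m_j(x)>0,\qquad F^{x,j}([-5,5])\le Cm_j(x),\qquad\max_l|b_{l,j}(x)|\asymp m_j(x).\tag{8}$$

Let $\theta$ be smooth and supported in $[-2,2]$. Applying (7) to $\theta-\sum_l(\int y^l\theta)\Phi_l$ gives

$$F_j[\theta](x)=\sum_{l<r}b_{l,j}(x)\int y^l\theta(y)\,dy+O\{a_j(x)m_j(x)\},\tag{9}$$

uniformly for $\theta$ in bounded subsets of $C^\infty$. The choice $\theta=2\Phi_l(2\cdot)$ yields

$$b_{l,j+1}(x)=2^{-l}b_{l,j}(x)+O\{a_j(x)\max_n|b_{n,j}(x)|\}.\tag{10}$$

*The order at a point.* Fix $x_0$ and translate it to $0$. Put

$$z_j=2^{-j}+\sum_{i\ge0}2^{-|i-j|}a_i(0),$$

so that $a_j(0)\le z_j\to0$. The next lemma is a quantitative Poincaré–Perron argument for the recursion (10).

**Lemma A.3** *There is an even integer $k=k(x_0)$, $0\le k<r$, such that for large $j$ we have $b_{k,j}(0)>0$ and $|b_{l,j}(0)|\le Cz_j\,b_{k,j}(0)$ for all $l\ne k$.*

**Proof.** For any $0\le k<r$, let $L_j=\max_{l\le k}|b_{l,j}(0)|$ and $H_j=\max_{l>k}|b_{l,j}(0)|$, an empty maximum being zero. By (10),

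$$L_{j+1}\ge2^{-k}L_j-Ca_j(0)\max(L_j,H_j),\qquad H_{j+1}\le2^{-k-1}H_j+Ca_j(0)\max(L_j,H_j).$$

Suppose that $H_j\le L_j$ for one sufficiently large $j$. Then

$$H_{j+1}/L_{j+1}\le\tfrac12H_j/L_j+Ca_j(0)\le1.$$

The inequality therefore persists, and forward iteration gives $H_j\le Cz_jL_j$.

Otherwise, $L_j<H_j$ for all large $j$, and

$$L_j/H_j\le\tfrac12L_{j+1}/H_{j+1}+Ca_j(0).$$

These quotients are bounded, so iteration gives $L_j\le Cz_jH_j$.

The first alternative holds for $k=r-1$. Take the least $k$ for which it holds; if $k>0$, the second holds for $k-1$. All coordinates other than the $k$th are then $O(z_j)$ times the largest. Consequently, the limits in Lemma A.2 with $x_n=0$ are multiples of $y^k$. They are non-negative, so $k$ is even and $b_{k,j}(0)$ is eventually positive. □

*Comparison with a monomial.* Let $\Pi(y)=y^k$. Equivalence of norms on polynomials of degree at most $k$ shows that

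$$\Pi_j[\varphi](x)\asymp\Pi_j[|\psi|](x)\asymp(|x|+2^{-j})^k.\tag{11}$$

Write $\langle\theta\rangle_j^F=F_j[\theta]/F_j[\varphi]$, and similarly for $\Pi$. For a large integer $j_1$, let $V=[-2^{-j_1},2^{-j_1}]$ and

$$e_j(x)=\sum_{i=j_1}^j2^{i-j}\{a_i(x)+z_i\,\mathbb I(|x|\le2^{-i})\}.$$

The $e_j$ tend uniformly to zero, and they are all as small as we please if $j_1$ is large.

**Lemma A.4** *If $j_1$ is large enough, then for each smooth $\theta$ supported in $[-1,1]$,*

$$|\langle\theta\rangle_j^F(x)-\langle\theta\rangle_j^\Pi(x)|\le C_\theta\,e_j(x),\qquad x\in V,\ j\ge j_1.$$

**Proof.** Let $J$ be the largest integer with $|x|\le2^{-J}$, and $J=\infty$ if $x=0$. For $j\le J$, apply (9) at the origin to $\theta(\cdot-2^jx)$. By Lemma A.3,

$$F_j[\theta](x)=b_{k,j}(0)\Big\{\int(2^jx+y)^k\theta(y)\,dy+O(z_j)\Big\}.\tag{12}$$

The integral equals $2^{jk}\Pi_j[\theta](x)$. It is bounded, and it is bounded away from zero when $\theta=\varphi$. Since $z_j\le e_j(x)$, the claim follows for these $j$.

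For $j\ge J$, put $c_{l,j}=\binom kl(2^jx)^{-l}$. These numbers are bounded by $3^k$ and satisfy $c_{l,j+1}=2^{-l}c_{l,j}$. Let

$$\eta_j=\max_{1\le l<r}\big|b_{l,j}(x)/b_{0,j}(x)-c_{l,j}\big|.$$

Taking $\theta=\Phi_l$ in (12) gives $b_{0,J}(x)>0$ and $\eta_J\le Cz_J$. As long as $\eta_j\le1$, formula (10) gives

$$b_{0,j+1}(x)=b_{0,j}(x)\{1+O(a_j(x))\},\qquad\eta_{j+1}\le\tfrac12\eta_j+Ca_j(x).$$

For large $j_1$, induction yields $\eta_j\le Ce_j(x)\le1$ for all $j\ge J$. Now (9) becomes

$$F_j[\theta](x)=b_{0,j}(x)\{x^{-k}\Pi_j[\theta](x)+O(e_j(x))\}.$$

Again the main term is bounded, and bounded away from zero when $\theta=\varphi$. □

### A.2 Proof of Theorem 3.2: from the ratios to the factorisation

*Part (i).* Assume (C), fix $x_0$ and keep the notation above. On $V$, for $j\ge j_1$, define

$$U_j=\log\{F_j[\varphi]/\Pi_j[\varphi]\}.$$

Let $f$ be the density of the absolutely continuous part of $F$. By Lebesgue's differentiation theorem, $U_j\to v:=\log(f/\Pi)\in[-\infty,\infty)$ almost everywhere.

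Let $\vartheta$ be the compactly supported primitive of $2\varphi(2\cdot)-\varphi$; it is odd. Then

$$U_{j+1}-U_j=\log(1+\langle\vartheta'\rangle_j^F)-\log(1+\langle\vartheta'\rangle_j^\Pi),$$

and $1+\langle\vartheta'\rangle^\Pi_j\asymp1$ by (11). Also, $2^{-j}\partial_xF_j[\theta]=-F_j[\theta']$. Lemma A.4 therefore gives

$$|U_{j+1}-U_j|+2^{-j}|U_j'|\le Ce_j.\tag{13}$$

We need a second-order version of (13), which plays the role of the heat-flow identity of Fefferman et al. (1991). For both $F$ and $\Pi$, the quotient rule reads

$$\langle\vartheta'\rangle_j=-2^{-j}\partial_x\langle\vartheta\rangle_j+\langle\vartheta\rangle_j\langle\varphi'\rangle_j .$$

Put $\zeta_j(x)=(1+2^j|x|)^{-1}$. If $\int\theta=0$, then $\langle\theta\rangle_j^\Pi=O(\zeta_j)$. This applies to $\vartheta$, $\vartheta'$ and $\varphi'$. Expanding the logarithm and subtracting the two identities, we obtain

$$U_{j+1}-U_j=2^{-j}\Gamma_j'+O(e_j^2+e_j\zeta_j),\qquad\Gamma_j=\langle\vartheta\rangle^\Pi_j-\langle\vartheta\rangle^F_j=O(e_j).\tag{14}$$

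Let $Q\subset V$ have length $2^{-n}$, $n\ge j_1$, and midpoint $x_Q$. Put $c_Q=U_n(x_Q)$ and $\bar e_n=\sup_{j\ge n}\sup_Ve_j$. The convex function $\Lambda(t)=(1+t^2)^{1/2}-1$ has $|\Lambda'|\le1$ and $|\Lambda''|\le1$. Use Taylor's formula and (14), integrate the term containing $\Gamma_j'$ by parts, and apply (13). For $j\ge n$, this gives

$$\int_Q\{\Lambda(U_{j+1}-c_Q)-\Lambda(U_j-c_Q)\}\le C2^{-j}\bar e_n+C\int_Q(e_j^2+e_j\zeta_j).$$

Now $\int_Q\zeta_j\le C2^{-j}(1+j-n)$, and $|U_n-c_Q|\le C\bar e_n$ on $Q$. Summing over $j$ and using Fatou's lemma,

$$\frac1{|Q|}\int_Q\Lambda(v-c_Q)\le C\bar e_n+\frac C{|Q|}\sum_{j\ge n}\int_Qe_j^2.\tag{15}$$

To bound the last term, split the sum defining $e_j$ at $i=n$. Young's inequality gives

$$\sum_{j\ge n}e_j^2(x)\le C\bar e_n^2+C\sum_{i\ge n}\{a_i^2(x)+z_i^2\,\mathbb I(|x|\le2^{-i})\}.$$

The Cauchy–Schwarz inequality gives $\sum_{i\ge n}\int_Qa_i^2\le C\sum_{j\ge n}\int_{9Q}R_j^2$. The terms in $z_i$ integrate to at most $C|Q|\sup_{i\ge n}z_i^2$. By (C), the right-hand side of (15) tends to zero uniformly in $Q$. By Jensen's inequality, so does $|v-c_Q|_Q$. Hence $v$ is in VMO on $V$.

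Next we exclude a singular part. For large $n$, we have $v\ge c_Q-1$ on at least half of $Q$. The integral of $\Pi$ over any such subset is at least $c|Q|(|x_Q|+|Q|)^k$. By (11) and (8),

$$\int_Qf\ge c'|Q|\,m_n(x_Q)\ge c''F(Q).$$

Every open subset of $V$ is a countable union of non-overlapping intervals of this kind. Thus $F$ is absolutely continuous in the interior of $V$.

We have shown that, near each $x_0$, the measure $F$ has density $(x-x_0)^{k(x_0)}e^{v(x)}$ with $v\in\mathrm{VMO}$. By (5), $e^{\pm v}$ lies locally in every $L_q$ with $q<\infty$. Comparing the representations at two points, we see that $k(x_1)=0$ for all $x_1\ne x_0$ near $x_0$.

By compactness, $k(x_0)>0$ at only finitely many points of a period. Take $P(z)=\prod(z-e^{ix_0})^{k(x_0)/2}$ over these points. Then $u=\log(f/|P|^2)$ differs locally from $v$ by a smooth function, and (2) holds with $\nu<r$.

*Part (ii).* Assume (S$_p$), so that $t_j=2^{j/p}\|R_j\|_p$ is in $\ell_p$. Put $\gamma=\min(1,2/p)$. Since $|R_j|\le1$, for $|Q|=2^{-n}$ we have

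$$(R_j^2)_Q\le\{(|R_j|^p)_Q\}^\gamma\le(2^{n-j}t_j^p)^\gamma.$$

Hence (C) holds and part (i) applies. By the Minkowski and Hölder inequalities,

$$2^{j/p}\|a_j\|_p+\|a_j\|_\infty\le C\sum_{i\ge0}2^{-i}t_{j+i}.$$

The left-hand side is therefore in $\ell_p$, and so is $(z_j)$. Moreover,

$$2^{j/p}\|e_j\|_{L_p(V)}\le C\sum_{i\le j}2^{-(j-i)(1-1/p)}\{2^{i/p}\|a_i\|_p+z_i\},$$

which is in $\ell_p$ because $p>1$.

Write $v=U_j+\sum_{i\ge j}(U_{i+1}-U_i)$ and use (13). The modulus of continuity of $v$ within $V$ satisfies

$$\Omega_p(v,2^{-j})\le C\sum_{i\ge j}\|e_i\|_{L_p(V)}.$$

Thus $2^{j/p}\Omega_p(v,2^{-j})$ is in $\ell_p$. A finite cover of the period gives $u\in B^{1/p}_{p,p}$.

*Part (iii).* Now (C) is immediate, and $\|a_j\|_\infty=O(2^{-js})$. The $e_j$ decay geometrically, so $U_j$ converges uniformly on $V$. Hence $w=e^v$ is continuous and positive, and $m_j(x)\le C(|x|+2^{-j})^k$ on $V$.

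Let $\Delta_j=b_{0,j+1}-b_{0,j}$. The function $2\Phi_0(2\cdot)-\Phi_0$ and all its derivatives have at least $r$ vanishing moments. By (9), for every $n\ge0$,

$$|\Delta_j^{(n)}(x)|\le C_n2^{j(n-s)}(|x|+2^{-j})^k,\qquad x\in V.$$

Let $T_j$ be the Taylor polynomial of $\Delta_j$ at $0$ of degree less than $k$, with $T_j=0$ if $k=0$. Its coefficient of $x^l$ is $O(2^{j(l-k-s)})$, so $T_j$ obeys the same bounds as $\Delta_j$, and $\sum_jT_j$ converges.

The functions $\xi_j=(\Delta_j-T_j)/x^k$ satisfy $|\xi_j^{(n)}|\le C_n2^{j(n-s)}$ on $V$. This follows from Leibniz's rule when $|x|\ge2^{-j}$, and from the integral form of Taylor's remainder otherwise. Therefore $\sum_j\xi_j\in C^s(V)$: differentiate $\lfloor s\rfloor$ times, and split the series at the $j$ for which $2^{-j}$ matches the increment.

Since $f=b_{0,j_1}+\sum_{j\ge j_1}\Delta_j$ almost everywhere, we get $f=T+x^k\widetilde w$, with $\widetilde w\in C^s(V)$ and $T$ a polynomial of degree less than $k$. But $f=x^kw$ with $w$ bounded, so $T=0$. Hence $w\in C^s(V)$, and $u\in C^s$. □

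### A.3 Proof of Theorem 3.2: from the factorisation to the ratios

Assume (2) with $\nu<r$. By compactness, and because $|R_j|\le1$, it suffices to consider large $j$ and $x$ near a fixed point, which we translate to $0$. There the density is $x^kw(x)$, where $k\le\nu$, $w=e^v$ and $v-u$ is smooth.

Let $B=[x-2^{-j},x+2^{-j}]$. The Cauchy–Schwarz inequality gives $\Pi_j[|\psi|]^2\le F_j[|\psi|]\,(\Pi/w)_j[|\psi|]$. By (11),

$$F_j[|\psi|](x)\ge c\,(|x|+2^{-j})^k/(w^{-1})_B.\tag{16}$$

Expanding $(x+2^{-j}y)^k$ in the numerator of $R_j$, we obtain

$$|R_j(x)|\le C\,(w^{-1})_B\sum_{l=0}^k\big|w_j[y^l\psi](x)\big|.\tag{17}$$

Each function $y^l\psi(y)$ here has at least $r-\nu\ge1$ vanishing moments.

*Part (i).* Let $|Q|=2^{-n}$, and multiply $w$ by a constant so that $v_{3Q}=0$. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and put $S_lg=(\sum_j|g_j[y^l\psi]|^2)^{1/2}$. On $Q$, inequality (17) gives

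$$\Big(\sum_{j\ge n}R_j^2\Big)^{1/2}\le C\,\mathcal M(w^{-1}\mathbb I_{3Q})\sum_{l\le k}S_l\{(w-1)\mathbb I_{3Q}\}.$$

The operators $\mathcal M$ and $S_l$ are bounded on $L_4(\mathbb R)$. For $S_l$ this is the Littlewood–Paley inequality for a compactly supported, Hölder continuous kernel of mean zero; see Stein (1993, Chapter I). Consequently,

$$\frac1{|Q|}\sum_{j\ge n}\int_QR_j^2\le C\{(w^{-4})_{3Q}\}^{1/2}\{(|w-1|^4)_{3Q}\}^{1/2}.$$

This tends uniformly to zero by (5).

*Part (ii).* Subtract the constant $e^{v_B}$ from $w$ inside the sum in (17). By (5), the bound $|e^t-1|\le|t|e^{|t|}$ and Hölder's inequality,

$$|R_j(x)|^p\le C\,(|v-v_B|^p)_B.$$

The integral of the right-hand side in $x$ is at most $C\,\Omega_p(v,2^{1-j})^p$, the modulus being taken locally. This gives (S$_p$).

*Part (iii).* Here $w\in C^s$ is bounded away from zero, and $\lfloor s\rfloor<r-\nu$. Each $y^l\psi$ annihilates the Taylor polynomial of $w$ of degree $\lfloor s\rfloor$. So the right-hand side of (17) is $O(2^{-js})$. □

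### A.4 Proofs for Section 4

**Proof of Theorem 4.1.** By (F1) and (F4), $F$ has a density $f$ of the form (2). We first record that, for all intervals $B$ and all $j\ge0$,

$$\{(f^4)_B\}^{1/4}+f_{2B}\le Cf_B,\qquad F_j[|\psi|](x)\ge c\,f_{[x-2^{-j},\,x+2^{-j}]}.\tag{18}$$

Indeed, for short intervals centred at $x$, all these quantities are comparable to $(|x|+|B|)^ke^{v_B}$ in the local notation of Section A.3. This follows from (5) and the argument for (16), neither of which uses $k<r$. For the remaining intervals it suffices that $f$ is periodic, belongs to $L_4$ and is positive almost everywhere. In particular, there is a $D$ such that $f_{\lambda B}\le C\lambda^Df_B$ for $\lambda\ge1$.

Let $W_N$ be defined as $d_N$ with every $X_t$ replaced by $1$. Then $\int_{-\pi}^\pi|W_N|^2=1$. Summation by parts gives, for every $A$,

$$|W_N(\omega)|\le C_AN^{1/2}(1+N|\omega|)^{-A},\qquad|\omega|\le\pi.$$

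Fix $x$ and $j$. Put $t=2^{-j}$, $B=[x-t,x+t]$, $\mu=f_B$ and $M=Nt\ge N^\delta$. For $\theta=\psi$ or $\theta=|\psi|$, let $g=t^{-1}\theta\{(\cdot-x)/t\}$ and $Y=\int gI_N$.

*Bias.* With $K_N=|W_N|^2\,\mathbb I_{[-\pi,\pi]}$, we have $EY=\int(g*K_N)f$. Use Hölder continuity on $2B$ and the decay of $W_N$ elsewhere to get

$$|g*K_N-g|(\omega)\le C_A\,t^{-1}M^{-1/2}(1+|\omega-x|/t)^{-A}.$$

Taking $A>D+1$ gives $|EY-F_j[\theta](x)|\le C\mu M^{-1/2}$.

*Fluctuation.* Let $\mu_N(\omega)$ be the mean of $f$ over $[\omega-1/N,\omega+1/N]$. For $\omega,\omega'\in B$, the decay of $W_N$ and doubling give

$$\big|E\,d_N(\omega)\overline{d_N(\omega')}\big|=\Big|\int_{-\pi}^\pi W_N(\omega-y)\overline{W_N(\omega'-y)}f(y)\,dy\Big|\le\frac{C\mu_N(\omega)}{(1+N|\omega-\omega'|)^2}.$$

By (18), $\int_B\mu_N^2\le Ct\mu^2$ and $\sup_B\mu_N\le CM^{1/4}\mu$. The covariance operator $\mathcal C$ of $d_N$ on $L_2(B)$ therefore satisfies

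$$\|\mathcal C\|_{HS}\le C\mu(t/N)^{1/2},\qquad\|\mathcal C\|_{op}\le C\mu M^{1/4}/N,$$

the latter by Schur's test.

Write $d_N|_B=\mathcal TZ$, with $Z$ standard normal in $\mathbb R^N$ and $\mathcal T\mathcal T^*=\mathcal C$. Then $Y=Z^\top\mathbf AZ$, where $\mathbf A=\mathrm{Re}(\mathcal T^*g\mathcal T)$. Both norms of $\mathbf A$ are at most $\|g\|_\infty$ times those of $\mathcal C$. Hence

$$\|\mathbf A\|_{HS}\le C\mu M^{-1/2},\qquad\|\mathbf A\|_{op}\le C\mu M^{-3/4}.$$

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$\Pr(|Y-EY|>y)\le2\exp\{-c\min(y^2/\|\mathbf A\|_{HS}^2,\ y/\|\mathbf A\|_{op})\}.$$

Since $M\ge N^\delta$, for every $q$ there is a $C_q$ such that, for large $N$,

$$\Pr\big\{|Y-F_j[\theta](x)|>C_q\,\mu(\log N/M)^{1/2}\big\}\le N^{-q}.$$

*Uniformity.* Markov's inequality and the Borel–Cantelli lemma show that, almost surely, $\int_{-\pi}^\pi I_N\le N^2$ for large $N$. Then $Y-F_j[\theta]$ is Hölder-1/2 in $x$ with constant $O(N^{7/2})$. Also, $\mu\ge cN^{-D}$, and $\mu$ changes by a bounded factor when $x$ moves by at most $t$.

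It is therefore enough to control a grid of polynomially many $x$. Taking $q$ large and using the Borel–Cantelli lemma again, we find that almost surely, for large $N$ and all $x$ and $j$ in question,

$$|Y-F_j[\theta](x)|\le C\mu(\log N/M)^{1/2}=o(\mu).$$

Since $F_j[|\psi|](x)\ge c\mu$ and $|R_j|\le1$, this proves (3). □

**Proof of Corollary 4.1.** By Theorem 3.1(iii), the bound $\|R_j\|_\infty=O(2^{-js})$ holds for all $s<s_*$ and for no $s>s_*$. It also holds trivially for $s=0$. We work on the event in Theorem 4.1, on which the estimation error is of smaller order than the threshold.

Suppose that the bound holds for some $s\ge0$. For large $N$, a surviving scale must satisfy $C2^{-js}\ge\frac12\tau_N(2^j/N)^{1/2}$, and so $2^{j(2s+1)}\le CN$. Together with $2^j\le N^{1-\delta}$, this gives the upper bound in (4).

If $s>s_*$, then $\|R_j\|_\infty\ge2^{-js}$ for infinitely many $j$. Choose $\kappa>\max\{2s+1,\,1/(1-\delta)\}$, and put $N=\lceil2^{j\kappa}\rceil$ for these $j$. Then $2^j\le N^{1-\delta}$ and the threshold at scale $j$ is $o(2^{-js})$. Thus $\widehat J_N\ge j$ for all large such $j$, and the upper limit in (4) is at least $1/\kappa$. Letting $s$ and $\kappa$ decrease to their lower bounds completes the proof. □
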